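\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,fullpage}

\newcommand{\sL}{\mathscr L}
\newcommand{\sJ}{\mathscr J}
\newcommand{\sP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\dG}{\mathbf{dG}}
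\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\bDelta}{\boldsymbol\Delta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Penalized Weighted Trace Minimization through a Resolvent Formula for the Riccati Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs of two theorems of Cheung on control device design for exponentially stable systems with bounded positive semi-definite coefficients. The first is the well-posedness of the strong operator-valued Riccati equation. The second states that, for a trace-class output operator and a device operator with Lipschitz derivative, a sufficiently large quadratic penalty gives the weighted trace problem exactly one stationary point, which is its global minimizer. Both proofs rest on one explicit formula for the Riccati operator, and the second yields an explicit threshold for the penalty. Two-dimensional examples show that Cheung's printed threshold is too small and that his third theorem, on approximately enforced trace constraints, is false as stated.
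\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to simplify the well-posedness theory developed by Cheung \cite{Cheung} for the placement and design of sensors and actuators. The model problem is to choose a design parameter $p$ and a control $u$ that achieve
$$
\min_{p\in\sP}\ \min_u\int_0^\infty\big[(z,\bQ z)+\norm{u}^2\big]\,dt
\qquad\text{subject to}\qquad z'=\bA^*z+\bB(p)u,\quad z(0)=z_0 .
$$
Here $\bA$ generates an exponentially stable semigroup, and the control weight has been absorbed into $\bB(p)$. Set $\bG_p=\bB(p)\bB^*(p)$ and $\bW=z_0(z_0,\cdot)$. The inner minimum is then $\tr(\bX\bW)$, where $\bX$ is the positive semi-definite solution of
$$
\bA\bX+\bX\bA^*-\bX\bG_p\bX+\bQ=\mathbf 0 .
$$
The same equation governs the error covariance of the K\'alm\'an filter, and in what follows $\bW$ is any bounded positive semi-definite weight.

Optimal sensor location for distributed systems goes back to Bensoussan \cite{Bensoussan}, and the corresponding actuator problem was treated by Morris \cite{Morris}. Uniqueness of the optimal device is harder to obtain than existence. Belabbas \cite{Belabbas} proved it for generic finite-dimensional stable systems with small gain. Cheung's approach is penalization. His Theorem~1 states that the Riccati equation is well posed in a strong form. His Theorem~2 states that
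$$
\cJ_\beta(p)=\tr(\bX(p)\bW)+\frac\beta2\norm{p}^2
$$
has a unique stationary point, and that this point is the unique minimizer, when $\beta$ is large. The proof of the first theorem takes existence and uniqueness from \cite{BR} and an equivalence of formulations from \cite{Cheung2}. The proof of the second passes through Lipschitz estimates for the primal and dual solutions, a contraction argument, and a Hessian computation on a critical cone.

We obtain both theorems from the formula
$$
\bX=\bZ\,(\bI+\bV^*\bG\bV)^{-1}\bZ^*,
$$
where $\bZ$ and $\bV$ are bounded operators that do not depend on $\bG$. A time shift shows that the formula solves the Riccati equation, and the trace bound can be read off from it. The resolvent identity then shows that $\tr(\bX\bW)$ lies above its tangent planes as a function of $\bG$. This one inequality replaces the Lipschitz estimates, the contraction and the Hessian. No result from Riccati theory is assumed. If $\bQ$ is of trace class and the derivative of $p\mapsto\bG_p$ has Lipschitz constant $L$, we obtain the conclusion of \cite[Theorem 2]{Cheung} whenever
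\begin{equation}\label{eq:beta0}
\beta>\beta_0:=\frac{M^4}{2\alpha^3}\,L\norm{\bQ}\norm{\bQ}_1\norm{\bW},
\end{equation}
where $M$ and $\alpha$ are the stability constants of the semigroup. The additional assumptions in \cite{Cheung} that $\bG_p$ is uniformly bounded, Lipschitz, of trace class and twice differentiable are not needed.

Two statements of \cite{Cheung} cannot be proved as printed. First, ``$\beta$ large'' is quantified there by a condition $k<1$ that does not imply uniqueness (Remark~\ref{rem:threshold}), so we use \eqref{eq:beta0} in its place. Second, Theorem~3 of \cite{Cheung} and its corollary, which concern the constraint $\tr\bG_p=\gamma$, are false. We give a counterexample and a substitute for convex families of devices.

The ingredients of our argument have a history. Existence and uniqueness for the Riccati equation belong to standard linear quadratic theory \cite[Theorem 6.2.7]{CZ}; for a proof by monotone iteration, see \cite{Koshkin}. Formulas for the optimal cost in terms of the input--output map are classical \cite{Staffans,WW}, and our time shift is the decoupling argument of Lions \cite{Lions}. Convexity of the cost in the actuator weights is used for matrices in \cite{Geromel,DMK}, and the gradient $\bX\bLambda\bX$ that appears below is computed for matrices in \cite{Belabbas}. Azmi and Wachsmuth \cite[Proposition 3.5]{AW} prove a lower tangent inequality for actuator supports in parabolic problems. Our contribution is to combine these ideas into a short proof of Cheung's theorems for arbitrary exponentially stable semigroups.

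Notation is fixed in \S\ref{sec:notation}. The Riccati equation and its dual are treated in \S\ref{sec:riccati}, the quadratic penalty in \S\ref{sec:penalty}, and the trace constraint in \S\ref{sec:constraint}. We close with a brief discussion in \S\ref{sec:discussion}.

\section{Notation}\label{sec:notation}

Let $H$ be a separable complex Hilbert space whose inner product $(\cdot,\cdot)$ is linear in the second argument. We write $\sL(H)$ for the bounded operators, $\sL^s(H)$ for the self-adjoint ones, and $\norm{\cdot}$ for both vector and operator norms. The notation $\bK\ge0$ means that $\bK$ is bounded, self-adjoint and positive semi-definite. Operators on $H$ act pointwise on $\cH:=L^2(0,\infty;H)$. Integrals of operators are taken vector by vector, as Bochner integrals in $H$.

\subsection{Trace-Class Operators}
The trace class $\sJ_1(H)$ carries its usual norm $\norm{\bK}_1=\tr(\bK^*\bK)^{1/2}$, which equals $\tr\bK$ when $\bK\ge0$. We use the cyclicity of the trace, the density of finite-rank operators in $\sJ_1(H)$, and the standard norm inequalities for products of bounded, Hilbert--Schmidt and trace-class operators.

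\subsection{Exponentially Stable Semigroups}
Throughout, $\bA$ generates a $C_0$-semigroup with
$$
\norm{\bS(t)}\le Me^{-\alpha t}\qquad(t\ge0),
$$
where $\alpha>0$. By Young's inequality, convolution with $\bS$ or $\bS^*$, forward or backward in time, has norm at most $M/\alpha$ on $\cH$. We need three general facts, found in \cite[Chapters 1, 3 and 4]{Pazy}.
\begin{enumerate}[(S1)]
\item A generator on $H$ is closed and densely defined, and its adjoint generates the adjoint semigroup.
\item For $\bK\in\sL(H)$, the operator $\bA^*-\bK$ with domain $\cD(\bA^*)$ generates a $C_0$-semigroup $\bT(t)$. The orbit $z(t)=\bT(t)\phi$ is the only continuous solution of
$$
z(t)=\bS^*(t)\phi-\int_0^t\bS^*(t-s)\bK z(s)\,ds .
$$
\item A $C_0$-semigroup all of whose orbits lie in $\cH$ is exponentially stable (Datko \cite{Datko}).
\end{enumerate}

\section{The Riccati Equation and Its Dual}\label{sec:riccati}

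\subsection{The Strong Form}

\begin{definition}\label{def:strong}
Let $\bA_1,\bA_2$ be generators and let $\bP\in\sL(H)$. An operator $\bY\in\sL(H)$ is a \emph{strong solution} of $\bA_1\bY+\bY\bA_2+\bP=\mathbf 0$ if it maps $\cD(\bA_2)$ into $\cD(\bA_1)$ and the equation holds on $\cD(\bA_2)$.
\end{definition}

In that case $\bA_1\bY+\bY\bA_2$ extends by continuity to the bounded operator $-\bP$, and with this extension the equation holds in $\sL(H)$. This is the sense in which $\bA\bX+\bX\bA^*$ is bounded on all of $H$; the two summands need not be bounded separately. All operator equations below are understood in this way.

Fix $\bQ\ge0$ and put $\bC=\bQ^{1/2}$. For $y\in\cH$, write $y_t=y(t+\cdot)$. Define bounded operators $\bZ:\cH\to H$ and $\bV:\cH\to\cH$ by
$$
\bZ y=\int_0^\infty\bS(s)\bC y(s)\,ds,\qquad (\bV y)(t)=\bZ y_t .
$$
The function $\bV y$ is continuous, $\bV y_t=(\bV y)_t$, and $\norm{\bV}^2\le M^2\norm{\bQ}/\alpha^2$. The adjoints are
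\begin{equation}\label{eq:adjoints}
(\bZ^*\phi)(t)=\bC\bS^*(t)\phi,\qquad(\bV^*f)(t)=\bC\int_0^t\bS^*(t-s)f(s)\,ds .
\end{equation}
For $\bG\ge0$ we set
$$
\bR:=(\bI+\bV^*\bG\bV)^{-1},\qquad\text{so that}\qquad 0\le\bR\le\bI .
$$

\begin{theorem}\label{thm:riccati}
Let $\bA$ generate an exponentially stable semigroup and let $\bQ,\bG\ge0$. The equations
\begin{gather}
\bA\bX+\bX\bA^*-\bX\bG\bX+\bQ=\mathbf 0,\label{eq:ARE}\\
\bX=\int_0^\infty\bS(t)(\bQ-\bX\bG\bX)\bS^*(t)\,dt\label{eq:integral}
\end{gather}
have the same bounded solutions. Exactly one of these is positive semi-definite, namely $\bX=\bZ\bR\bZ^*$. The semigroup $\bT(t)$ generated by $\bA^*-\bG\bX$ is exponentially stable, and
\begin{equation}\label{eq:orbit}
(\bV\bR\bZ^*\phi)(t)=\bX\bT(t)\phi\qquad(\phi\in H).
\end{equation}
If $\bQ\in\sJ_1(H)$, then $\bX$ and $\bA\bX+\bX\bA^*$ are of trace class, and
\begin{equation}\label{eq:trace}
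\norm{\bX}_1\le\tr(\bZ\bZ^*)\le\frac{M^2}{2\alpha}\norm{\bQ}_1 .
\end{equation}
\end{theorem}

The proof uses one standard lemma on linear equations (compare \cite[Lemma 1]{Cheung} and \cite[Lemma 2.7]{AW}), which we prove first.

\subsection{The Sylvester Equation}

\begin{lemma}\label{lem:sylvester}
Let $\bA_1,\bA_2$ generate exponentially stable semigroups $\bS_1,\bS_2$, and let $\bP\in\sL(H)$. Then $\bA_1\bY+\bY\bA_2+\bP=\mathbf 0$ has exactly one strong solution, namely $\bY_0=\int_0^\infty\bS_1(t)\bP\bS_2(t)\,dt$.
\end{lemma}

\begin{proof}
For $\psi\in\cD(\bA_1^*)$, $\phi\in\cD(\bA_2)$ and $\bK\in\sL(H)$, put
$b_{\bK}(\psi,\phi)=(\bA_1^*\psi,\bK\phi)+(\psi,\bK\bA_2\phi)$.
Since $\bA_1^{**}=\bA_1$, an operator $\bY$ is a strong solution if and only if $b_{\bY}(\psi,\phi)=-(\psi,\bP\phi)$ for all such $\psi$ and $\phi$. Integrating the derivative of $(\bS_1^*(t)\psi,\bK\bS_2(t)\phi)$ gives
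$$
-(\psi,\bK\phi)=\int_0^\infty b_{\bK}\big(\bS_1^*(t)\psi,\bS_2(t)\phi\big)\,dt .
$$
If $\bK=\bP$, the right side is $b_{\bY_0}(\psi,\phi)$, so $\bY_0$ is a solution. If $\bK$ is any solution, the right side is $-(\psi,\bY_0\phi)$, so $\bK=\bY_0$ by density.
\end{proof}

\subsection{Proof of Theorem \ref{thm:riccati}}
Equations \eqref{eq:ARE} and \eqref{eq:integral} are equivalent by Lemma~\ref{lem:sylvester} with $\bP=\bQ-\bX\bG\bX$.

\smallskip
\emph{Existence.} Define $\bX=\bZ\bR\bZ^*\ge0$. Given $\phi\in H$, put
$$
y=\bR\bZ^*\phi,\qquad\lambda=\bV y,\qquad z(t)=\bS^*(t)\phi-\int_0^t\bS^*(t-s)\bG\lambda(s)\,ds .
$$
The function $z$ is continuous and lies in $\cH$. By \eqref{eq:adjoints}, $y=\bZ^*\phi-\bV^*\bG\lambda=\bC z$. Restarting the formula for $z$ at time $t$ gives
$$
z(t+s)=\bS^*(s)z(t)-\int_0^s\bS^*(s-r)\bG\lambda(t+r)\,dr .
$$
Applying $\bC$, we find $y_t=\bZ^*z(t)-\bV^*\bG\bV y_t$, that is, $y_t=\bR\bZ^*z(t)$. Therefore
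$$
\lambda(t)=\bZ y_t=\bX z(t).
$$
Now (S2) gives $z(t)=\bT(t)\phi$, which proves \eqref{eq:orbit}, and (S3) shows that $\bT$ is exponentially stable. Finally,
$$
\bX\phi=\bZ y=\int_0^\infty\bS(t)\bQ\bT(t)\phi\,dt .
$$
By Lemma~\ref{lem:sylvester}, $\bA\bX+\bX(\bA^*-\bG\bX)+\bQ=\mathbf 0$, which is \eqref{eq:ARE}.

\smallskip
\emph{Uniqueness.} Let $\bY\ge0$ also solve \eqref{eq:ARE}, and let $z$ be the orbit of $\phi$ under the semigroup generated by $\bA^*-\bG\bY$. For $\phi\in\cD(\bA^*)$, equation \eqref{eq:ARE} gives
$$
\frac{d}{dt}(z,\bY z)=-(z,\bQ z)-\|\bG^{1/2}\bY z\|^2,
\qquad\text{so}\qquad
\int_0^\tau\|\bG^{1/2}\bY z\|^2\,dt\le(\phi,\bY\phi)
$$
for every $\tau>0$. The last inequality extends to all $\phi\in H$ by density. Thus $\bG\bY z\in\cH$, and $z\in\cH$ by the formula in (S2). By (S3), this semigroup is exponentially stable too. Subtracting the two Riccati equations yields
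$$
(\bA-\bX\bG)(\bY-\bX)+(\bY-\bX)(\bA^*-\bG\bY)=\mathbf 0 .
$$
Since $\bA-\bX\bG$ generates $\bT^*$, Lemma~\ref{lem:sylvester} gives $\bY=\bX$.

\smallskip
\emph{Trace bound.} We have $0\le\bX\le\bZ\bZ^*=\int_0^\infty\bS(t)\bQ\bS^*(t)\,dt$ and $\tr(\bS(t)\bQ\bS^*(t))\le M^2e^{-2\alpha t}\norm{\bQ}_1$. Summing over an orthonormal basis and applying Tonelli's theorem gives \eqref{eq:trace}. Hence $\bA\bX+\bX\bA^*=\bX\bG\bX-\bQ$ is of trace class as well. \qed

\subsection{The Dual Problem and the Tangent Inequality}
From now on, assume that $\bQ\in\sJ_1(H)$ and fix $\bW\ge0$. By Theorem~\ref{thm:riccati} and Lemma~\ref{lem:sylvester}, the dual problem
\begin{equation}\label{eq:dual}
(\bA^*-\bG\bX)\bLambda+\bLambda(\bA-\bX\bG)=-\bW
\end{equation}
has the unique solution $\bLambda=\int_0^\infty\bT(t)\bW\bT^*(t)\,dt\ge0$. Put
$$
F(\bG)=\tr(\bX\bW),\qquad\bN=\bX\bLambda\bX\in\sJ_1(H),\qquad
c=\frac{M^2}{2\alpha}\norm{\bQ}_1\norm{\bW},\qquad v=\frac{M^2}{\alpha^2}\norm{\bQ} .
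$$

\begin{lemma}\label{lem:tangent}
Let $\bG,\bG'\ge0$, and let $\bN$ be associated with $\bG$. Then
\begin{gather}
|\tr(\bN\bE)|\le cv\norm{\bE}\qquad\text{for all }\bE\in\sL(H),\label{eq:Nbound}\\
0\le F(\bG')-F(\bG)+\tr\big(\bN(\bG'-\bG)\big)\le cv^2\norm{\bG'-\bG}^2 .\label{eq:tangent}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:trace}, $\bZ$ is Hilbert--Schmidt, and $\ell(\bK):=\tr(\bW\bZ\bK\bZ^*)$ is a positive linear functional on $\sL(\cH)$ of norm at most $c$. By Theorem~\ref{thm:riccati}, $F(\bG)=\ell(\bR)$, and \eqref{eq:orbit} gives
\begin{equation}\label{eq:gradient}
\ell(\bR\bV^*\bE\bV\bR)=\tr\Big(\bW\int_0^\infty\bT^*(t)\,\bX\bE\bX\,\bT(t)\,dt\Big)=\tr(\bLambda\bX\bE\bX)=\tr(\bN\bE).
\end{equation}
The middle equality holds with any trace-class operator in place of $\bX\bE\bX$. Indeed, for a rank-one operator $\phi(\psi,\cdot)$ both sides equal $(\psi,\bLambda\phi)$, and both sides are linear and continuous in the trace norm. Since $\norm{\bR}\le1$ and $\norm{\bV}^2\le v$, the bound \eqref{eq:Nbound} follows.

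Now let $\bR'=(\bI+\bV^*\bG'\bV)^{-1}$ and $\bDelta=\bV^*(\bG'-\bG)\bV$. The resolvent identities $\bR'-\bR=-\bR\bDelta\bR'$ and $\bR'=\bR-\bR'\bDelta\bR$ combine to give
\begin{equation}\label{eq:resolvent}
\bR'-\bR+\bR\bDelta\bR=\bR\bDelta\bR'\bDelta\bR .
\end{equation}
The right side is positive semi-definite and has norm at most $v^2\norm{\bG'-\bG}^2$. Applying $\ell$ and using \eqref{eq:gradient} proves \eqref{eq:tangent}.
\end{proof}

\section{Trace Minimization with a Quadratic Penalty}\label{sec:penalty}

\subsection{Problem Statement}
Let $\sP$ be a real Hilbert space. A complex parameter space is given the inner product $\operatorname{Re}(\cdot,\cdot)$, since derivatives of self-adjoint families are real-linear. Let $p\mapsto\bG_p\ge0$ be a Fr\'echet differentiable map from $\sP$ to $\sL^s(H)$ whose derivative satisfies
\begin{equation}\label{eq:lipschitz}
\norm{\dG_p(q)-\dG_{p'}(q)}\le L\norm{p-p'}\norm{q}\qquad(p,p',q\in\sP).
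\end{equation}
The assumptions of \cite{Cheung} imply this with $L=L_{\dG}$, because the trace norm dominates the operator norm. We seek to minimize
$$
\cJ_\beta(p)=F(\bG_p)+\frac\beta2\norm{p}^2 .
$$
By Theorem~\ref{thm:riccati}, this is the same as minimizing $\tr(\bX\bW)+\frac\beta2\norm{p}^2$ over all pairs $(\bX,p)$ with $\bX\ge0$ that satisfy \eqref{eq:ARE} for $\bG=\bG_p$.

\subsection{First-Order Optimality System}
For self-adjoint $\bN\in\sJ_1(H)$, define $\dG_p^*\bN\in\sP$ by $(\dG_p^*\bN,q)=\tr(\bN\,\dG_p(q))$. The optimality system of \cite{Cheung} asks for $\bX\ge0$, $\bLambda\in\sL^s(H)$ and $p\in\sP$ such that
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\bA\bX+\bX\bA^*-\bX\bG_p\bX+\bQ&=\mathbf 0,\\
(\bA^*-\bG_p\bX)\bLambda+\bLambda(\bA-\bX\bG_p)&=-\bW,\\
\dG_p^*(\bX\bLambda\bX)&=\beta p .
\end{aligned}
\right.
\end{equation}

\begin{theorem}\label{thm:penalty}
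Let $\bA$ generate an exponentially stable semigroup, let $\bQ,\bW\ge0$ with $\bQ\in\sJ_1(H)$, and let $\bG_p\ge0$ satisfy \eqref{eq:lipschitz}. If $\beta>\beta_0$, with $\beta_0$ as in \eqref{eq:beta0}, then \eqref{eq:system} has exactly one solution $(\bX_{opt},\bLambda_{opt},p_{opt})$ with $\bX_{opt}\ge0$. The operator $\bX_{opt}$ is of trace class, and $(\bX_{opt},p_{opt})$ is the unique global constrained minimizer. More precisely,
$$
\cJ_\beta(p)\ge\cJ_\beta(p_{opt})+\frac{\beta-\beta_0}{2}\norm{p-p_{opt}}^2\qquad(p\in\sP).
$$
\end{theorem}

\begin{proof}
For each $p$, the first two equations of \eqref{eq:system} determine $\bX\in\sJ_1(H)$ and $\bLambda$, and hence $\bN_p=\bX\bLambda\bX$. The system therefore reduces to $g(p)=0$, where $g(p):=\beta p-\dG_p^*\bN_p$.

By \eqref{eq:lipschitz} and Taylor's formula, $\bG_{p+h}-\bG_p=\dG_p(h)+\bE$ with $\norm{\bE}\le\frac L2\norm{h}^2$. Thus \eqref{eq:tangent} gives
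$$
\cJ_\beta(p+h)-\cJ_\beta(p)-(g(p),h)=\frac\beta2\norm{h}^2-\tr(\bN_p\bE)+\rho,
\qquad 0\le\rho\le cv^2\norm{\bG_{p+h}-\bG_p}^2 .
$$
The right side is $O(\norm{h}^2)$ as $h\to0$, so $\cJ_\beta$ is differentiable with gradient $g$. Since $\beta_0=cvL$, the bound \eqref{eq:Nbound} also gives
\begin{equation}\label{eq:convex}
\cJ_\beta(p+h)\ge\cJ_\beta(p)+(g(p),h)+\frac{\beta-\beta_0}{2}\norm{h}^2\qquad(p,h\in\sP).
\end{equation}
Every zero of $g$ is therefore a strict global minimizer and satisfies the stated inequality. In particular, $g$ has at most one zero.

To find one, let $(p_n)$ be a minimizing sequence for $\cJ_\beta\ge0$. Apply \eqref{eq:convex} at $p=\frac12(p_m+p_n)$ with $h=\pm\frac12(p_m-p_n)$ and add the results:
$$
\frac{\beta-\beta_0}{4}\norm{p_m-p_n}^2\le\cJ_\beta(p_m)+\cJ_\beta(p_n)-2\inf\cJ_\beta .
$$
Hence $(p_n)$ converges. Its limit minimizes $\cJ_\beta$ by continuity, and the gradient $g$ vanishes there.
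\end{proof}

\begin{remark}
Positivity of $\bW$, a standing assumption in \cite[\S4.1]{Cheung}, can be dropped if $p\mapsto\bG_p$ has Lipschitz constant $L_{\bG}$. For $\bW\in\sL^s(H)$ we still have $|F|\le c$ and $|\rho|\le cv^2L_{\bG}^2\norm{h}^2$. The same proof then applies with $\beta_0+2cv^2L_{\bG}^2$ in place of $\beta_0$.
\end{remark}

\begin{remark}\label{rem:threshold}
The constant in \eqref{eq:beta0} is optimal up to a factor of $4$. Take $H=\mathbb C^2$, $\sP=\mathbb R$, $\bA=-\frac12\bI$, $\bQ=\bW=\diag(1,0)$, and
$$
\bG_p=\omega^{-2}\diag\big(1-\cos\omega p,\ \tfrac12(1+\sin\omega p)\big),\qquad\omega>0 .
$$
Here $M=1$, $\alpha=\frac12$, $L=1$ and $\beta_0=4$. We have $\bX=\diag(x,0)$, where $x>0$ solves $x+\omega^{-2}(1-\cos\omega p)x^2=1$. So $\cJ_\beta$ is even and coercive, and $\cJ_\beta(p)=1+\frac12(\beta-1)p^2+O(p^4)$. For $0<\beta<1$ its minimum is not at $0$, and it has at least two minimizers.

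This example also shows why the printed condition $k<1$ of \cite[Theorem 2]{Cheung} must be replaced. In \cite[\S4.2.2]{Cheung}, the product $\beta k$ consists of the term $L_{\dG}M^6\norm{\bQ}_1^2\norm{\bW}/(16\alpha^3)$, which here equals $\sqrt5/4$, and terms containing the bound $C_{\dG}$ on $\dG_p$, which here is $O(1/\omega)$. Thus $k<1$ for $\beta=\frac34$ and large $\omega$, although uniqueness fails.
\end{remark}

\section{Trace Constraints on the Control Device}\label{sec:constraint}

\subsection{Problem Statement}
The second problem in \cite{Cheung} is to minimize
\begin{equation}\label{eq:second}
F(\bG_p)+\frac\beta2\big(\tr\bG_p-\gamma\big)^2
\end{equation}
for a given $\gamma>0$. The family $\bG_p$ is assumed to be bounded, Lipschitz and twice differentiable in the trace norm, with $\dG_p$ Lipschitz and $\dG_p^*\dG_p$ invertible. Theorem~3 of \cite{Cheung} asserts that, for large $\alpha$ and $\beta$, the minimizer is unique and a certain optimality system has a unique solution. That system includes the equation
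\begin{equation}\label{eq:constraint}
\tr\bG_p=\gamma+\beta^{-1}\norm{\bX\bLambda\bX}.
\end{equation}
The corollary that follows it asserts uniqueness under the exact constraint $\tr\bG_p=\gamma$.

\subsection{A Counterexample}

\begin{proposition}
Let $\alpha,\beta,\gamma,a,b>0$ be arbitrary. Take $H=\mathbb C^2$, $\sP=\mathbb R$, $\bA=-\alpha\bI$, $\bQ=a\bI$, $\bW=b\bI$, and $\bG_p=\gamma u_pu_p^*$ with $u_p=(\cos p,\sin p)^{\mathsf T}$. The assumptions just listed hold. Every $p$ minimizes both \eqref{eq:second} and the exactly constrained problem, and no $p$ satisfies \eqref{eq:constraint}.
\end{proposition}

\begin{proof}
The family is smooth and periodic, and $\dG_p^*\dG_p=\tr(\dG_p(1)^2)=2\gamma^2$, so the assumptions hold. The operators $\bG_p$ are conjugate to one another by rotations, and these commute with $\bA$, $\bQ$ and $\bW$. By the uniqueness in Theorem~\ref{thm:riccati}, the solutions $\bX(p)$ are conjugate by the same rotations. Hence $F(\bG_p)$ is constant, while $\tr\bG_p=\gamma$ for all $p$. Finally, $\bX\ne\mathbf 0$ because $\bQ\neq\mathbf 0$, and $\bLambda$ is positive definite because $\bW$ is. So $\bX\bLambda\bX\ne\mathbf 0$, and \eqref{eq:constraint} fails.
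\end{proof}

A direct sum of two copies, with parameters $\operatorname{Re}p$ and $\operatorname{Im}p$ and gains $\gamma/2$, gives the same conclusions for $\sP=\mathbb C$.

\subsection{Uniqueness for Convex Families}
A uniqueness statement can be recovered when the admissible device operators form a convex set.

\begin{proposition}
Let $\bA$ generate an exponentially stable semigroup, and let $\bQ,\bW\ge0$ be injective with $\bQ\in\sJ_1(H)$. Let $\mathcal G$ be a convex set of positive semi-definite trace-class operators. For every $\beta\ge0$, the functional $F(\bG)+\frac\beta2(\tr\bG-\gamma)^2$ has at most one minimizer on $\mathcal G$, and $F$ has at most one minimizer on $\{\bG\in\mathcal G:\tr\bG=\gamma\}$.
\end{proposition}

\begin{proof}
It suffices to show that $F$ is strictly convex, that is, that the first inequality in \eqref{eq:tangent} is strict unless $\bE:=\bG'-\bG$ vanishes. Suppose equality holds. By \eqref{eq:resolvent}, $(\bR')^{1/2}\bDelta\bR\bZ^*\bW^{1/2}=\mathbf 0$. Since $\bR'$ is invertible and $\bW^{1/2}$ has dense range, $\bDelta\bR\bZ^*=\mathbf 0$. By \eqref{eq:adjoints} and \eqref{eq:orbit}, this means that
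$$
\bC\int_0^t\bS^*(t-s)\bE\bX\bT(s)\phi\,ds=0\qquad(t>0,\ \phi\in H).
$$
Dividing by $t$ and letting $t\to0$ gives $\bC\bE\bX=\mathbf 0$, so $\bE\bX=\mathbf 0$. As $\bC$ is injective, so are $\bZ^*$ and $\bX=\bZ\bR\bZ^*$. Thus $\bX$ has dense range, and $\bE=\mathbf 0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the formula $\bX=\bZ(\bI+\bV^*\bG\bV)^{-1}\bZ^*$, the device enters only through the inverse of an affine expression that is bounded below by $\bI$. For this reason all constants depend on the uncontrolled semigroup alone, and no quantitative estimate of the closed-loop semigroup is needed. The formula also shows that the weighted trace is convex in $\bG$. Any nonconvexity in $p$ comes from the curvature of the parametrization, which is measured by $L$. The penalty $\frac\beta2\norm{p}^2$ dominates that curvature in every direction once $\beta>\beta_0$. A penalty on $\tr\bG_p$ is constant along families of constant trace, and so it cannot play the same role. Our argument requires exponential stability and bounded device operators, and we make no claim for unstable systems or for unbounded sensing and actuation.

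\end{document}
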